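# How Many Neighbours Does Sequential Whitening Need? A Sharp Threshold at the Exponential Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential whitening conditions each spatial residual on all earlier ones. Under a correct Gaussian model, it gives a conformal interval with exact coverage and asymptotically oracle width, wherever the sites lie. In large networks, each residual is conditioned on only $K$ earlier ones. We ask whether a value of $K$ fixed in advance can preserve these properties at every design. For a planar Matérn field with smoothness $\nu$ and a nugget, we determine the order of the worst-case relative excess prediction variance of the best $K$ sites. It is $K^{-(1-2\nu)/(1+2\nu)}$ for $\nu<1/2$ and $1/\log K$ for the exponential covariance $\nu=1/2$. For $\nu>1/2$ it does not tend to zero. Forward selection attains these rates, and two parallel transects show that no rule does better. For $\nu\le1/2$, the resulting sparse interval has near-nominal coverage and near-oracle width, uniformly over the number, position and order of the sites. The main tool is a design-free bound on the gradient of the conditional covariance along its level sets.

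## 1 Introduction

Conformal prediction is valid for spatial data when the sites are sampled at random (Mao et al., 2024). Monitoring networks, transects and satellite tracks are not sampled in this way. Sen and Saha (2026) handle such designs by standardizing each calibration residual against its prediction from all earlier residuals, with the target placed last. When the model is correct, their guarantees place no condition on the geometry of the sites.

This construction needs a dense Cholesky factor. For large samples, Sen and Saha recommend conditioning on $K$ earlier residuals, as in Vecchia (1988) and Datta et al. (2016). With an exponential working covariance and uniformly sampled sites, they find that $K=25$ performs like the dense factor. They leave guarantees for approximate factors to future work. Since the appeal of whitening is that it works at any design, we ask whether any $K$ works at every design.

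Sparse conditioning is usually justified by the screening effect, whose theory restricts the geometry. Stein (2002) treats lattices, and Stein (2011) treats fixed finite configurations that shrink. Schäfer et al. (2021) show that polylogarithmically many neighbours suffice for Green's functions of elliptic operators, under a maximin order and with constants that depend on the homogeneity of the design. Allison et al. (2026) obtain rates for nearest-neighbour prediction under random sampling. A nugget is known to weaken screening (Katzfuss and Guinness, 2021).

The conditioning sites need not be the nearest ones (Stein et al., 2004). Gramacy and Apley (2015) and Huan et al. (2023) choose them by forward selection. Rates for related greedy algorithms (Wenzel et al., 2021) concern noise-free interpolation with points chosen from a domain. We know of no earlier result that compares $K$ selected sites with the full sample uniformly over designs.

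In this article, we make that comparison for Matérn fields in the plane. Our main contributions are:

1. *A certificate.* For $\nu\le1/2$, the information in all omitted sites is controlled by the largest conditional covariance between the target and a single omitted site. The bound does not depend on the number of sites.
2. *Sharp rates.* We give matching upper and lower bounds for every $\nu>0$. A relative excess variance of $t$ requires polynomially many neighbours in $1/t$ when $\nu<1/2$, and exponentially many when $\nu=1/2$. When $\nu>1/2$, it can require a fixed fraction of the whole sample.
3. *Coverage and width.* We transfer these rates to the whitened conformal interval. The required $K$ does not grow with the calibration size.

Section 2 formulates the problem and Section 3 describes the selection rule. Section 4 states the guarantees, and Section 5 discusses their scope. All proofs are in the Supplementary Material.

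## 2 Problem definition

### 2.1 Whitening with $K$ neighbours

We treat the fitted mean $\widehat f$ and the sites $s_j\in\mathbb R^2$ as fixed. Sites may coincide. The residuals follow
$$
r_j=\eta(s_j)+\varepsilon_j,\qquad \operatorname{Cov}\{\eta(s),\eta(s')\}=\rho(|s-s'|),\qquad \rho(d)=\frac{2^{1-\nu}}{\Gamma(\nu)}d^{\nu}\mathcal K_\nu(d). \tag{1}
$$
Here $\eta$ is a centred Gaussian field, $\mathcal K_\nu$ is the modified Bessel function, and the $\varepsilon_j$ are i.i.d. $N(0,\tau^2)$, independent of $\eta$, with $\tau^2>0$. Taking the variance and range of $\eta$ to be one only fixes the units. Throughout, $c$ and $C$ are positive constants that may change between lines. They depend only on $\nu$, $\tau^2$ and the miscoverage level $\alpha\in(0,1)$.

List the fitting residuals first, then the calibration residuals $r_1,\ldots,r_m$ in any response-independent order, and finally the target residual $r_{m+1}$. Let $I_i$ index everything that precedes $r_i$. Choose $A_i\subseteq I_i$ with $|A_i|\le K$, using the sites only, and put
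$$
V_i(A)=\operatorname{Var}(r_i\mid r_A),\qquad e_i=\frac{r_i-\mathbb E(r_i\mid r_{A_i})}{V_i(A_i)^{1/2}}.
$$
Let $\widehat q$ be the $j_\alpha=\lceil(1-\alpha)(m+1)\rceil$-th smallest of $|e_1|,\ldots,|e_m|,+\infty$. At a target with covariates $x_0$, the $K$-neighbour whitened interval is
$$
\widehat C_K=\widehat f(x_0)+\mathbb E(r_{m+1}\mid r_{A_{m+1}})\pm\widehat q\,V_{m+1}(A_{m+1})^{1/2}. \tag{2}
$$
Taking $A_i=I_i$ gives the interval of Sen and Saha (2026). We write $W_K$ for the width of (2). The oracle width is $W^{\mathrm o}=2\xi V_{m+1}(I_{m+1})^{1/2}$, where $G$ is the half-normal distribution function and $\xi=G^{-1}(1-\alpha)$.

### 2.2 What changes at an arbitrary design

Each score involves one prediction problem, with a target site $s_0$ and a finite family of observed sites $(s_j)_{j\in I}$. For $A\subseteq I$, define
$$
V(A)=\operatorname{Var}(r_0\mid r_A),\qquad \mathcal L(A)=\frac{V(A)}{V(I)}-1,\qquad \Delta_K=\sup\ \min_{|A|\le K}\mathcal L(A).
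$$
The supremum is over all targets and all finite designs. Thus $\Delta_K$ is the worst-case loss of the best $K$ sites.

Choosing sites by distance fails for a simple reason: a tight cluster can use up the whole budget.

**Proposition 1 (Nearest neighbours).** *For every $\nu>0$ and $K\ge1$, there is a design at which the set $A$ of the $K$ sites nearest to the target has $\mathcal L(A)\ge c$.*

A better choice of sites removes this problem, but a second one remains. Consider two densely sampled parallel transects that are very close together. They record almost the same values, so either seems to make the other redundant. However, their difference, averaged along the transects, estimates the slope of the field across them. This slope helps to predict at a target off the transects, and estimating it requires many sites. The averaged slope has finite variance exactly when $\nu>1/2$. We will show that, up to constants, no design is worse than this one.

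## 3 Method

We use the forward selection rule of Gramacy and Apley (2015) and Huan et al. (2023). Start from $A^{(0)}=\emptyset$. Given $A^{(k)}\ne I$, set
$$
A^{(k+1)}=A^{(k)}\cup\{j\},\qquad j\in\operatorname*{arg\,min}_{l\in I\setminus A^{(k)}}V(A^{(k)}\cup\{l\}). \tag{3}
$$
If $A^{(k)}=I$, set $A^{(k+1)}=I$. Ties may be broken by any rule that ignores the responses. To compute (2), apply $K$ steps of (3) to each $r_i$ with $I=I_i$.

The rule controls the largest remaining conditional covariance,
$$
\epsilon(A)=\max_{j\in I\setminus A}|\operatorname{Cov}(r_0,r_j\mid r_A)|,
$$
with $\epsilon(I)=0$. Adding site $j$ lowers $V(A)$ by $\operatorname{Cov}(r_0,r_j\mid r_A)^2/\operatorname{Var}(r_j\mid r_A)$. Hence
$$
V(A^{(k)})-V(A^{(k+1)})\ge\frac{\epsilon(A^{(k)})^2}{1+\tau^2}. \tag{4}
$$
Forward selection therefore soon reaches a set to which no single site adds much. The omitted sites may still be informative jointly. Linear algebra gives $V(A)-V(I)\le|I|\,\epsilon(A)^2/\tau^2$, which is of no use for large $I$. The next section removes the factor $|I|$.

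## 4 Theoretical guarantees

### 4.1 A design-free certificate

**Theorem 1 (Certificate).** *Let $0<\nu\le1/2$. For every design, every $A\subseteq I$ and every $\epsilon\in(0,1]$ with $\epsilon(A)\le\epsilon$,*
$$
V(A)-V(I)\le C_\nu\begin{cases}\epsilon^{1-2\nu},&\nu<1/2,\\ 1/\log(e/\epsilon),&\nu=1/2.\end{cases}
$$
*The constant $C_\nu$ depends only on $\nu$.*

The proof studies the function $h(x)=\operatorname{Cov}\{\eta(s_0),\eta(x)\mid r_A\}$. Flattening $h$ to zero wherever $|h|\le\epsilon$ gives a trial function for the full kriging problem. We show that the cost of this flattening is bounded by the capacity of $[-\epsilon,\epsilon]$ in the Sobolev space $H^\nu(\mathbb R)$. A problem about arbitrary planar sets thus becomes a problem about one interval. Its capacity tends to zero with $\epsilon$ exactly when $\nu\le1/2$. Sections S1–S3 contain the proof.

Several ideas here have precedents. Pitt and Robeva (2003) use spectral synthesis to study when observing a Matérn field on a set is equivalent to observing it on an infinitesimal neighbourhood of that set. This is a qualitative relative of our question. Truncation is bounded on $H^s$ for $1<s<3/2$ but not at $s=3/2$ (Bourdaud and Meyer, 1991; see also Musina and Nazarov, 2017), and in our setting $s=1+\nu$. Testing an equation against a nonlinear function of its solution is the Stroock–Varopoulos method, and Constantin and Vicol (2012) give related nonlinear lower bounds. Mayboroda and Maz'ya (2009) bound gradients of biharmonic functions in arbitrary three-dimensional domains, which suggested looking for a geometry-free estimate. The estimate we need is Lemma S4, and we prove it directly.

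### 4.2 The sharp rate

For $K\ge1$, define
$$
\delta_K=\begin{cases}K^{-(1-2\nu)/(1+2\nu)},&\nu<1/2,\\ 1/\log(eK),&\nu=1/2,\\ 1,&\nu>1/2.\end{cases}
$$

**Theorem 2 (Worst-case loss).** *Let $\nu>0$ and $K\ge1$.*

*(a) At every design, forward selection satisfies $\mathcal L(A^{(K)})\le C\delta_K$.*

*(b) There is a design with at most $CK$ sites, lying on two parallel segments, at which $\mathcal L(A)\ge c\delta_K$ for every $A$ with $|A|\le K$.*

*In particular, $c\delta_K\le\Delta_K\le C\delta_K$.*

Forward selection therefore has the same worst-case order as an exhaustive search over subsets. The exponential covariance is the smoothest Matérn model for which the loss tends to zero. For every smoother model, there are arbitrarily large designs at which near-optimal prediction needs a fixed fraction of all the sites. Section S4 contains the proof.

### 4.3 Coverage and width

**Theorem 3 (The sparse whitened interval).** *Assume (1), and let $K,m\ge1$.*

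*(a) Let $\nu\le1/2$ and choose each $A_i$ by forward selection. For every design, split and order, the target response $y_0$ satisfies*
$$
\bigl|\mathbb P(y_0\in\widehat C_K)-(1-\alpha)\bigr|\le C\Bigl(\delta_K+\frac1m\Bigr),
$$
*and*
$$
\mathbb E\min\Bigl\{1,\Bigl|\frac{W_K}{W^{\mathrm o}}-1\Bigr|\Bigr\}\le C\Bigl(\delta_K+\frac1{\sqrt m}\Bigr).
$$

*(b) For every $\nu>0$, there is a design and split at which every choice of the sets $A_i$ satisfies*
$$
\mathbb P\{W_K\ge(1+c\delta_K)W^{\mathrm o}\}\ge1-\frac{C}{\delta_K\sqrt m}.
$$

The interval is thus uniformly oracle efficient as $K,m\to\infty$, at unrelated rates, if and only if $\nu\le1/2$. The coverage bound of Sen and Saha (2026, Theorem 3) uses a Kullback–Leibler divergence, which accumulates over the $m+1$ scores. The error in part (a) does not accumulate. Section S5 contains the proof.

## 5 Discussion

Dense whitening needs no condition on the design. We have shown that sparse whitening can share this property in the plane precisely when the field is no smoother than the exponential model. Even then, the sites must be chosen for their information and not by distance alone. At the exponential model itself, the worst-case loss falls only logarithmically in $K$.

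These are worst-case results, and they are consistent with the good performance reported for uniformly sampled sites. We have not run simulations or optimized the constants. The covariance is taken as known, and the relative bounds require a positive nugget. For $\nu>1/2$, we show that efficiency fails but make no claim that coverage fails. Finally, (3) searches all predecessors, so the factor is sparse but its construction does not take linear time. It would be useful to know whether a short list of candidates can achieve the same rates.

# Supplementary Material

Sections S1–S3 prove Theorem 1. In those sections $0<\nu\le1/2$, and all constants depend on $\nu$ alone. Section S4 proves Proposition 1 and Theorem 2, and Section S5 proves Theorem 3.

## S1 Kriging as a variational problem

The reproducing kernel Hilbert space of $\rho$ is $H=H^{1+\nu}(\mathbb R^2)$. Its inner product $\langle u,v\rangle$ is a constant multiple of $\int(1+|\omega|^2)^{1+\nu}\widehat u\,\overline{\widehat v}\,d\omega$, and $\sup|u|\le\|u\|$. We use the standard fact that $\Phi(u)\in H$ whenever $u\in H$ and $\Phi$ is smooth with $\Phi(0)=0$ (Bahouri et al., 2011, Theorem 2.87).

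For $A\subseteq I$, let $(\lambda_a)_{a\in A}$ be the kriging weights for $r_0$. Put
$$
\langle u,v\rangle_A=\langle u,v\rangle+\tau^{-2}\sum_{a\in A}u(s_a)v(s_a),
$$
$$
h_A(x)=\operatorname{Cov}\{\eta(s_0),\eta(x)\mid r_A\}=\rho(|x-s_0|)-\sum_{a\in A}\lambda_a\rho(|x-s_a|).
$$
We write $h=h_A$. This function is continuous, and smooth outside a finite set. For $j\in I\setminus A$, we have $h(s_j)=\operatorname{Cov}(r_0,r_j\mid r_A)$.

**Lemma S1.** *For every $u\in H$,*
$$
\langle h,u\rangle_A=u(s_0),\qquad \|h\|_A^2=V(A)-\tau^2\le1. \tag{S1}
$$
*If $u(s_j)=h(s_j)$ for all $j\in I\setminus A$, then $V(A)-V(I)\le\|u\|_A^2$.*

*Proof.* The kriging equations state that $h(s_a)=\tau^2\lambda_a$ for $a\in A$. The reproducing property gives $\langle h,u\rangle=u(s_0)-\sum_a\lambda_au(s_a)$, and the first identity follows. Taking $u=h$ gives $\|h\|_A^2=h(s_0)=V(A)-\tau^2$.

For the last claim, $v=h-u$ vanishes at the omitted sites, so $\|v\|_I=\|v\|_A$. Applying (S1) to both $I$ and $A$ gives
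$$
V(I)-\tau^2=\|h_I\|_I^2\ge2v(s_0)-\|v\|_I^2=2\langle h,v\rangle_A-\|v\|_A^2=\|h\|_A^2-\|u\|_A^2.\qquad\square
$$

Next we separate the highest-order part of the norm. For $z\in\mathbb R^2$, write $d_zu(x)=u(x+z)-u(x)$, and define
$$
Q_z(u,v)=\int\{(z\cdot\nabla u)(z\cdot\nabla v)-d_zu\,d_zv\}\,dx,\qquad Q(u,v)=\int Q_z(u,v)\,\frac{dz}{|z|^{4+2\nu}}.
$$

**Lemma S2.** *There are constants $c_0,c_1>0$ and a positive measure $J$ such that $\langle u,v\rangle_A=c_0Q(u,v)+D(u,v)$ on $H$, where*
$$
D(u,v)=c_1\int uv\,dx+\iint d_zu\,d_zv\,dx\,J(dz)+\tau^{-2}\sum_{a\in A}u(s_a)v(s_a).
$$

*Proof.* The Fourier symbol of $Q_z$ is $(z\cdot\omega)^2-|e^{iz\cdot\omega}-1|^2$. It lies between $0$ and $\min\{(z\cdot\omega)^2,(z\cdot\omega)^4\}$. Its integral against $|z|^{-4-2\nu}$ is therefore finite. By rotation and scaling, this integral is a positive multiple of $|\omega|^{2+2\nu}$.

For the remainder of the symbol, take $t=|\omega|^2$ in the identities
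$$
(1+t)^{1+\nu}-t^{1+\nu}=1+(1+\nu)\int_0^1\{(b+t)^\nu-b^\nu\}\,db,
$$
$$
(b+t)^\nu-b^\nu=\frac{\nu}{\Gamma(1-\nu)}\int_0^\infty(1-e^{-ty})e^{-by}y^{-1-\nu}\,dy.
$$
We have $1-e^{-y|\omega|^2}=\frac12\mathbb E|e^{iZ\cdot\omega}-1|^2$ for $Z\sim N(0,2y\mathbf I_2)$. Hence the remainder is $1$ plus a positive mixture of the symbols $|e^{iz\cdot\omega}-1|^2$. Plancherel's theorem completes the proof. $\square$

## S2 Level sets of the conditional covariance

The first lemma compares the increments of $h$ with those of its tangent planes. For $p<q$, let $E_z(p,q)$ be the set of $x$ such that both $p$ and $q$ lie in the closed interval between $h(x)$ and $h(x+z)$.

**Lemma S3 (Crossings).** *For $z\ne0$ and $p<q$, the area of $E_z(p,q)$ satisfies*
$$
|E_z(p,q)|\le\int_{\{p<h<q\}}\frac{\{|z\cdot\nabla h(x)|-(q-p)\}_+}{q-p}\,dx.
$$

*Proof.* By Fubini's theorem, it suffices to prove the corresponding inequality on each line parallel to $z$ along which $h$ is smooth. Write $\tilde h(t)=h(x^*+tz)$ on such a line.

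Suppose that $x^*+tz\in E_z(p,q)$. By continuity, $[t,t+1]$ contains a component $(a,b)$ of $\{p<\tilde h<q\}$ with $\{\tilde h(a),\tilde h(b)\}=\{p,q\}$. For a given component, the set of $t$ with $(a,b)\subseteq[t,t+1]$ has length $\{1-(b-a)\}_+$. Since $\int_a^b|\tilde h'|\ge q-p$,
$$
\{1-(b-a)\}_+\le\int_a^b\frac{\{|\tilde h'(t)|-(q-p)\}_+}{q-p}\,dt.
$$
Summing over these disjoint components proves the claim. $\square$

For a Borel function $F\ge0$, define $T_z(F)=\iint_{p<q}F(p,q)\,|E_z(p,q)|\,dp\,dq$. Lemma S3 and Tonelli's theorem give
$$
T_z(F)\le\int dx\iint_{p<h(x)<q}F(p,q)\,\frac{\{|z\cdot\nabla h(x)|-(q-p)\}_+}{q-p}\,dp\,dq. \tag{S2}
$$
By rotation and scaling, there is a constant $c_2\in(0,\infty)$ such that, for all $w\in\mathbb R^2$ and $d>0$,
$$
\int\frac{(|z\cdot w|-d)_+}{d}\,\frac{dz}{|z|^{4+2\nu}}=c_2\,|w|^{2+2\nu}d^{-2-2\nu}. \tag{S3}
$$
This leads us to the measure
$$
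\beta(B)=\int_{\{h\in B\}}|\nabla h|^{2+2\nu}\,dx,\qquad B\subseteq\mathbb R.
$$
Since $2\le2+2\nu\le2/(1-\nu)$, the space $H^\nu(\mathbb R^2)$ embeds in $L^{2+2\nu}$. Together with $\|h\|\le1$, this gives $\beta(\mathbb R)\le C$. The next lemma shows that this mass cannot concentrate near any level, whatever the design.

**Lemma S4 (Level-set bound).** *For all $p<q$, $\beta\{(p,q)\}\le C(q-p)$.*

*Proof.* Let $g\ge0$ be smooth and integrable, with $g$, $g'$ and $g''$ bounded. Put $\Phi(t)=\int_0^tg$.

*Step 1: an upper bound from the kriging equations.* Since $\Phi$ is nondecreasing and $\Phi(0)=0$, every term of $D(h,\Phi(h))$ is nonnegative. Lemma S2 and (S1) give
$$
c_0Q(h,\Phi(h))\le\langle h,\Phi(h)\rangle_A=\Phi\{h(s_0)\}\le\|g\|_1. \tag{S4}
$$

*Step 2: a lower bound from the crossings.* For $a\le b$,
$$
(b-a)\{\Phi(b)-\Phi(a)\}=\iint_{a<p<q<b}\{g(p)+g(q)\}\,dp\,dq.
$$
Hence $\int d_zh\,d_z\Phi(h)\,dx=T_z(F)$ with $F(p,q)=g(p)+g(q)$. Also, for $\ell\ge0$,
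$$
\ell^2=2\int_0^\infty\!\!\int_0^\infty\frac{(\ell-a-b)_+}{a+b}\,da\,db.
$$
Apply this with $\ell=|z\cdot\nabla h|$ to the gradient term $g(h)(z\cdot\nabla h)^2$ of $Q_z(h,\Phi(h))$. Apply (S2) to the other term, with $p=h(x)-a$ and $q=h(x)+b$. Both resulting integrals are finite, because $g$ is bounded and $\nabla h\in L^2$. We obtain
$$
Q_z(h,\Phi(h))\ge\int dx\int_0^\infty\!\!\int_0^\infty\{2g(h)-g(h-a)-g(h+b)\}\,\frac{(|z\cdot\nabla h|-a-b)_+}{a+b}\,da\,db.
$$
The last factor is symmetric in $a$ and $b$, so we may replace $g(h+b)$ by $g(h+a)$. The expression in braces is then bounded in absolute value by a multiple of $\min(1,a^2)$.

Now integrate in $z$ using (S3), and then in $b$. Fubini's theorem applies because $\beta(\mathbb R)<\infty$ and $\int_0^\infty\min(1,a^2)a^{-1-2\nu}\,da<\infty$. The result is
$$
Q(h,\Phi(h))\ge\frac{c_2}{1+2\nu}\int\Lambda g\,d\beta,\qquad \Lambda g(t)=\int_0^\infty\frac{2g(t)-g(t-a)-g(t+a)}{a^{1+2\nu}}\,da. \tag{S5}
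$$

*Step 3: the choice of $g$.* The operator $\Lambda$ has Fourier symbol $c|\omega|^{2\nu}$. Let $k_t$ be the symmetric stable density with characteristic function $\exp(-tc|\omega|^{2\nu})$. Given $\psi\in C_c^\infty(\mathbb R)$ with $\psi\ge0$, take
$$
g=\int_0^1k_t*\psi\,dt.
$$
This $g$ satisfies the conditions above. Moreover, $\|g\|_1=\|\psi\|_1$ and $\Lambda g=\psi-k_1*\psi$. Combining (S4) and (S5) gives
$$
\int\psi\,d\beta\le C\|\psi\|_1+\|k_1\|_\infty\|\psi\|_1\,\beta(\mathbb R)\le C\|\psi\|_1.
$$
Letting $\psi$ increase to the indicator of $(p,q)$ completes the proof. $\square$

## S3 Proof of the certificate

*Proof of Theorem 1.* Let $\theta\in C_c^\infty(\mathbb R)$ equal one on $[-\epsilon,\epsilon]$. Put $\Theta(t)=\int_0^t\theta$ and $\Psi(t)=\int_0^t\theta^2$. Then $\Theta(h)$ agrees with $h$ at every omitted site, so Lemma S1 gives
$$
V(A)-V(I)\le\|\Theta(h)\|_A^2.
$$

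*Step 1: reduction to the line.* For $a\le b$,
$$
(b-a)\{\Psi(b)-\Psi(a)\}-\{\Theta(b)-\Theta(a)\}^2=\iint_{a<p<q<b}\{\theta(p)-\theta(q)\}^2\,dp\,dq\ge0. \tag{S6}
$$
Applying (S6) to each term of $D$ shows that $D(\Theta(h),\Theta(h))\le D(h,\Psi(h))$.

The gradient terms of $Q_z(\Theta(h),\Theta(h))$ and $Q_z(h,\Psi(h))$ are equal. By (S6), the first form therefore exceeds the second by $T_z(F)$, with $F(p,q)=\{\theta(p)-\theta(q)\}^2$. Using (S2), (S3) and Lemma S4 in turn,
$$
\begin{aligned}
Q(\Theta(h),\Theta(h))-Q(h,\Psi(h))
&\le c_2\iint_{p<q}\frac{\{\theta(p)-\theta(q)\}^2}{(q-p)^{2+2\nu}}\,\beta\{(p,q)\}\,dp\,dq\\
&\le C\iint_{p<q}\frac{\{\theta(p)-\theta(q)\}^2}{(q-p)^{1+2\nu}}\,dp\,dq.
\end{aligned}
$$
Finally, $\langle h,\Psi(h)\rangle_A=\Psi\{h(s_0)\}\le\int\theta^2$ by (S1). Adding these bounds and applying Plancherel's theorem gives
$$
V(A)-V(I)\le C\int(1+|\omega|^{2\nu})\,|\widehat\theta(\omega)|^2\,d\omega. \tag{S7}
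$$

*Step 2: the choice of $\theta$.* Fix $\chi\in C_c^\infty(\mathbb R)$ equal to one on $[-1,1]$. For $\nu<1/2$, take $\theta(t)=\chi(t/\epsilon)$. The right side of (S7) is then at most $C(\epsilon+\epsilon^{1-2\nu})\le C\epsilon^{1-2\nu}$.

For $\nu=1/2$, let $L=1+\lfloor\log_2(1/\epsilon)\rfloor$ and take $\theta(t)=L^{-1}\sum_{k=0}^{L-1}\chi(2^kt)$. This equals one on $[-\epsilon,\epsilon]$, and
$$
|\widehat\theta(\omega)|\le\frac CL\sum_{k=0}^{L-1}\frac{2^{-k}}{(1+2^{-k}|\omega|)^2}\le\frac{C}{L(1+|\omega|)(1+2^{-L}|\omega|)}.
$$
The right side of (S7) is then at most $C/L\le C/\log(e/\epsilon)$. $\square$

## S4 Worst-case loss

*Proof of Proposition 1.* Put the target at the origin, $K$ sites at $(1,0)$ and one site at $(-b,0)$, where $b>1$. The conditional covariance of the target with the omitted site is
$$
\rho(b)-\frac{K}{K+\tau^2}\rho(1)\rho(1+b)\ge\rho(b)-\rho(1)\rho(1+b).
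$$
As $b\downarrow1$, the right side tends to $\rho(1)\{1-\rho(2)\}>0$. Fix $b$ so that it is positive. Adding the omitted site then lowers the prediction variance by at least $c$, and $V(I)\le1+\tau^2$. $\square$

*Proof of Theorem 2(a).* Let $E_k=V(A^{(k)})-V(I)$. This sequence is nonincreasing and lies in $[0,1]$. Since $V(I)\ge\tau^2$, it suffices to show that $E_K\le C\delta_K$. This is immediate for $\nu>1/2$. Otherwise we may assume $E_K>0$. Then $0<\epsilon(A^{(k)})\le1$ for all $k\le K$.

For $\nu=1/2$, summing (4) shows that $\epsilon(A^{(k)})^2\le(1+\tau^2)/K$ for some $k<K$. Theorem 1 gives $E_K\le E_k\le C/\log(eK)$.

For $\nu<1/2$, we use the usual recursion for greedy algorithms (DeVore and Temlyakov, 1996). Let $\gamma=(1-2\nu)/(1+2\nu)$. Theorem 1 and (4) give, for $k<K$,
$$
E_k-E_{k+1}\ge cE_k^{2/(1-2\nu)}=cE_k^{1+1/\gamma}.
$$
By convexity of $t\mapsto t^{-1/\gamma}$,
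$$
E_{k+1}^{-1/\gamma}-E_k^{-1/\gamma}\ge\gamma^{-1}E_k^{-1-1/\gamma}(E_k-E_{k+1})\ge c.
$$
Summing over $k$ gives $E_K\le CK^{-\gamma}$. $\square$

*Proof of Theorem 2(b).* Let $n\ge K$ and $w=\frac12(\delta_n/n)^{1/2}$, so that $w\le1/2$. Put the target at $(0,1)$. For $j=1,\ldots,n$, observe $r_j^\pm$ at $(j/n,\pm w)$.

*Step 1: sums and differences.* Let $u_j=(r_j^++r_j^-)/2$ and $v_j=(r_j^+-r_j^-)/2$. Reflection symmetry makes the Gaussian vectors $u$ and $v$ uncorrelated, and hence independent. For $B\subseteq\{1,\ldots,n\}$, it follows that
$$
\operatorname{Var}(r_0\mid u,v_B)=\operatorname{Var}(r_0\mid u)-R(B),\qquad R(B)=\sup_{\lambda\neq0}\frac{\operatorname{Cov}(r_0,\lambda^\top v_B)^2}{\operatorname{Var}(\lambda^\top v_B)},
$$
with $R(\emptyset)=0$. If $|A|\le K$, then $r_A$ is a function of $(u,v_B)$ for some $B$ with $|B|\le K$. Therefore
$$
V(A)-V(I)\ge R(\{1,\ldots,n\})-\max_{|B|\le K}R(B). \tag{S8}
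$$

*Step 2: a few differences explain little.* We have
$$
\operatorname{Cov}(r_0,v_j)=\tfrac12\Bigl[\rho\bigl\{\sqrt{(j/n)^2+(1-w)^2}\bigr\}-\rho\bigl\{\sqrt{(j/n)^2+(1+w)^2}\bigr\}\Bigr].
$$
Since $\rho'$ is continuous and negative on $(0,\infty)$, this lies in $[cw,Cw]$. The eigenvalues of $\operatorname{Cov}(v_B)$ are at least $\tau^2/2$. Hence $R(B)\le CKw^2$ when $|B|\le K$.

*Step 3: all the differences explain more.* Let $\nu'=\min(\nu,3/4)$. The derivative $\rho'(d)$ is a constant multiple of $d^\nu\mathcal K_{\nu-1}(d)$, so $|\rho'(d)|\le Cd^{2\nu'-1}$ on $(0,2]$. For $x\in[0,1]$, this gives
$$
\rho(x)-\rho\bigl(\sqrt{x^2+4w^2}\bigr)\le C\{(x^2+4w^2)^{\nu'}-x^{2\nu'}\}\le Cw^2(x+w)^{2\nu'-2}.
$$
At $x=|j-l|/n$, the left side equals $2\operatorname{Cov}(v_j,v_l)-\tau^2\mathbf 1\{j=l\}$. Bounding the diagonal terms by a constant and the other terms by an integral,
$$
\operatorname{Var}\Bigl(\sum_jv_j\Bigr)\le Cn\Bigl\{1+nw^2\int_0^1(x+w)^{2\nu'-2}\,dx\Bigr\}. \tag{S9}
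$$
The integral is at most $Cw^{2\nu-1}$ for $\nu<1/2$, at most $\log(1+1/w)$ for $\nu=1/2$, and at most $C$ for $\nu>1/2$. With our choice of $w$, it is at most $C/\delta_n$ in each case. Since $nw^2=\delta_n/4$, the variance in (S9) is at most $Cn$. Taking $\lambda=(1,\ldots,1)^\top$ gives $R(\{1,\ldots,n\})\ge cnw^2$.

By (S8), $V(A)-V(I)\ge(cn-CK)w^2$. Let $n$ be a sufficiently large constant multiple of $K$. The right side is then at least $c\delta_n\ge c\delta_K$, and $V(I)\le1+\tau^2$ completes the proof. $\square$

## S5 Coverage and width

*Proof of Theorem 3(a).*

*Step 1: coupling with independent scores.* Given $r_{I_i}$, the score $e_i$ has law $N(\mu_i,1-b_i)$, where
$$
b_i=1-\frac{V_i(I_i)}{V_i(A_i)}\le C\delta_K
$$
by Theorem 2(a). Since $e_i$ has mean zero and variance one, $\mathbb E\mu_i^2=b_i$.

The total variation distance between $N(\mu,1-b)$ and $N(\mu,1)$ is at most $Cb$. If $\varphi$ is the standard normal density, Taylor's formula gives
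$$
\|\varphi(\cdot-\mu)+\varphi(\cdot+\mu)-2\varphi\|_1\le\mu^2\|\varphi''\|_1.
$$
The conditional law of $|e_i|$ is therefore within $C(\mu_i^2+b_i)$ of the half-normal law in total variation.

Apply a maximal coupling at each step, using independent auxiliary randomness. This produces half-normal variables $Z_1,\ldots,Z_{m+1}$ with $\mathbb P(Z_i\ne|e_i|)\le C\delta_K$. Each $Z_i$ is independent of $(r_{I_i},Z_1,\ldots,Z_{i-1})$. Let $M$ be the number of $i\le m$ with $Z_i\ne|e_i|$, so that $\mathbb EM\le Cm\delta_K$.

*Step 2: the threshold.* Let $U_{(1)}\le\cdots\le U_{(m)}$ be the ordered values of $G(Z_1),\ldots,G(Z_m)$. Set $U_{(k)}=0$ for $k\le0$ and $U_{(k)}=1$ for $k>m$. Changing $M$ scores moves an order statistic by at most $M$ ranks. Hence
$$
|G(\widehat q)-U_{(j_\alpha)}|\le S_M,\qquad S_k=U_{(j_\alpha+k)}-U_{(j_\alpha-k)}.
$$
Each $S_k$ is a sum of at most $2k$ uniform spacings. Represent the $m+1$ spacings as i.i.d. standard exponential variables divided by their total, which is independent of the spacings. Then $(m+1)S_k$ is the conditional mean, given the spacings, of a sum of at most $2k$ of these exponentials. Jensen's inequality gives $\mathbb E\exp\{(m+1)S_k/2\}\le4^k$.

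Since $x_+\le2e^{x/2}$, we obtain $\mathbb E\{(m+1)S_k-4k\}_+\le2(4/e^2)^k$, which is summable in $k$. Moreover,
$$
(m+1)S_M\le4M+\sum_{k\ge1}\{(m+1)S_k-4k\}_+.
$$
Taking expectations gives
$$
\mathbb E|G(\widehat q)-U_{(j_\alpha)}|\le C(\delta_K+1/m). \tag{S10}
$$

*Step 3: coverage and width.* The interval covers exactly when $|e_{m+1}|\le\widehat q$. The probability of this event is within $C\delta_K$ of $\mathbb P(Z_{m+1}\le\widehat q)=\mathbb EG(\widehat q)$. Since $\mathbb EU_{(j_\alpha)}=j_\alpha/(m+1)$, the coverage bound follows from (S10).

The density of $G$ is bounded below on $[0,\xi+1]$, so $\min(1,|\widehat q-\xi|)\le C|G(\widehat q)-(1-\alpha)|$. Using (S10) and $\operatorname{Var}U_{(j_\alpha)}\le1/m$,
$$
\mathbb E\min(1,|\widehat q-\xi|)\le C(\delta_K+m^{-1/2}). \tag{S11}
$$
Finally,
$$
\frac{W_K}{W^{\mathrm o}}=\frac{\widehat q}{\xi}\Bigl\{\frac{V_{m+1}(A_{m+1})}{V_{m+1}(I_{m+1})}\Bigr\}^{1/2}. \tag{S12}
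$$
The second factor lies in $[1,1+C\delta_K]$ by Theorem 2(a), and the width bound follows. $\square$

*Proof of Theorem 3(b).* Use the design of Theorem 2(b) for the target and the fitting set. Put the calibration sites at $(iR,0)$ for $i=1,\ldots,m$, and let $R\to\infty$. The joint covariance matrix converges to a positive-definite limit. In this limit, the calibration residuals are independent of each other and of all other residuals.

There are only finitely many choices of the sets $A_i$. We can therefore fix $R$ so large that two properties hold for all of them. First, the second factor in (S12) is at least $1+c\delta_K$, by Theorem 2(b). Second, the law of $(e_1,\ldots,e_m)$ is within $1/m$ in total variation of that of $m$ independent standard normal variables.

For independent scores, the argument leading to (S11) applies with $M=0$. Hence $\mathbb E\min(1,|\widehat q-\xi|)\le Cm^{-1/2}$ at this design. For any fixed small $c'>0$, Markov's inequality shows that $\widehat q/\xi\ge1-c'\delta_K$ with probability at least $1-C/(\delta_K\sqrt m)$. Taking $c'$ small enough and substituting into (S12) completes the proof. $\square$
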